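# A Necessary and Sufficient Condition for Norm Convergence of the Ball-Relaxed Gradient-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball-relaxed gradient-projection algorithm is known to converge weakly for consistent split feasibility problems given by level sets of strongly convex functions whose subdifferentials are bounded on bounded sets. We determine when the unchanged algorithm converges in norm. Fix the operator $A$ and a modulus $\omega$, and consider all such problems in which the subgradients of the output function have modulus $\omega$ on bounded sets. Norm convergence holds throughout this class if and only if the spectrum of $(A^*A)^{1/2}$ contains no sequence of an explicitly described kind. The nonsmooth case $\omega\equiv1$ is included. As a consequence, a modulus guarantees norm convergence for every operator exactly when $\int_0^1dt/[t\log^2(e+\omega(t)/t)]=\infty$. As an application, we obtain the same criterion for the subgradient method with Polyak stepsizes, applied to a strongly convex function composed with $A$.

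## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. Given nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}. \tag{1}$$
The standard method is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big[x_n-\gamma_nA^*(I-P_Q)Ax_n\big]. \tag{2}$$
Its stepsizes were originally tied to $\|A\|$, and López et al. [3] found a rule that avoids this norm.

The projections in (2) are usually expensive when
$$C=\{x: c(x)\le0\},\qquad Q=\{y: q(y)\le 0\}. \tag{3}$$
Yang [4] therefore projected onto half-spaces containing these sets. For $\alpha$-strongly convex $c$ and $\beta$-strongly convex $q$, Yu et al. [5] used instead the balls
$$C_n=\Big\{x: c(x_n)+\langle\xi_n,x-x_n\rangle+\tfrac\alpha2\|x-x_n\|^2\le0\Big\}, \tag{4}$$
$$Q_n=\Big\{y: q(Ax_n)+\langle\eta_n,y-Ax_n\rangle+\tfrac\beta2\|y-Ax_n\|^2\le0\Big\}, \tag{5}$$
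where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. Li et al. [6] then introduced the ball-relaxed gradient-projection algorithm
$$x_{n+1}=P_{C_n}\Big\{x_n-\gamma_n\big[(I-P_{C_n})x_n+A^*(I-P_{Q_n})Ax_n\big]\Big\}. \tag{6}$$
They proved weak convergence for two stepsize rules, assuming that $S\neq\emptyset$ and that $\partial c,\partial q$ are bounded on bounded sets [6, Theorems 9 and 10].

Norm convergence of CQ-type methods is usually obtained by adding a regularizing or anchoring term [3, 7], or by assuming regularity of the problem [8, 9]. The closest positive result is that of Cegielski et al. [9], who require a closed range of $A$ together with bounded regularity of certain operators and pairs of sets. For gradient methods, symmetry-type assumptions on the objective are also sufficient [10, 11]. On the negative side, Baillon [12] and Hundal [13] gave a gradient flow and a projection method that converge only weakly. Bauschke and Tung [14] recently found a simpler family of examples. These works give sufficient conditions and counterexamples, but do not locate the boundary between them.

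In this paper, we locate that boundary for (6), under the assumptions of [6]. Let $\omega$ be a modulus of continuity for $\partial q$ on bounded sets, where $\omega\equiv1$ imposes nothing new. For fixed $A$ and $\omega$, we prove that (6) converges in norm for all such data if and only if the spectrum of $(A^*A)^{1/2}$ contains **no** sequence $\sigma_0>\sigma_1>\cdots>0$ satisfying
$$\sigma_{k+1}\omega(\sigma_{k+1})>\sigma_k^2,\qquad \sum_{k}\left[\frac1{\log(\sigma_k/\sigma_{k+1})}+\frac1{\log\big(\sigma_{k+1}\omega(\sigma_{k+1})/\sigma_k^2\big)}\right]<\infty. \tag{7}$$
No constraint qualification, closed range or smoothness of $c$ is assumed. It follows that $\omega$ guarantees norm convergence for every $A$ if and only if
$$\int_0^1\frac{dt}{t\,\log^2\big(e+\omega(t)/t\big)}=\infty. \tag{8}$$
Thus the modulus $t\exp\sqrt{\log(1/t)}$ suffices, whereas no Hölder exponent below one does. It also follows that sufficiently wide gaps in the spectrum force norm convergence even for nonsmooth $q$. The criterion concerns the whole class of data: when (7) can be satisfied, particular problems may still converge in norm.

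Section 2 collects definitions and auxiliary facts. Section 3 proves both directions of the criterion, and Section 4 turns it into explicit tests. Section 5 applies it to convex minimization.

## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $t_+=\max\{t,0\}$. Let $\Sigma(A)$ be the spectrum of $|A|=(A^*A)^{1/2}$ and let $E$ be its spectral measure. Then $E\{0\}$ is the projection onto $\ker A$, and
$$\|AE[0,t]x\|\le t\|x\|,\qquad t\|E[t,\infty)x\|\le\|Ax\|\qquad(t>0).$$

We use the following standard facts about a real-valued continuous convex function $h$ (see [15]). It is weakly lower semicontinuous and everywhere subdifferentiable, and $\partial(h\circ A)(x)=A^*\partial h(Ax)$. If $h$ is $\mu$-strongly convex and $\zeta\in\partial h(x)$, then
$$h(y)\ge h(x)+\langle\zeta,y-x\rangle+\tfrac\mu2\|y-x\|^2\quad\text{for all }y. \tag{9}$$

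**Definition 1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. A continuous convex function $q:H_2\to\mathbb R$ is *$\omega$-smooth* if for each bounded set $B$ there is $K>0$ such that
$$\|\eta-\eta'\|\le K\omega(t)$$
whenever $y,y'\in B$, $\|y-y'\|\le t$, $\eta\in\partial q(y)$ and $\eta'\in\partial q(y')$.

For $\omega\equiv1$, this says exactly that $\partial q$ is bounded on bounded sets. For $\omega(t)=t^\nu$ with $0<\nu\le1$, it says that $q$ has a $\nu$-Hölder gradient on bounded sets.

Put $\Phi(t)=t\omega(t)$. This is a continuous increasing bijection of $(0,\infty)$, and
$$\Phi(\lambda t)\le\lambda\Phi(t)\quad(0<\lambda\le1),\qquad \omega(s)\min\{t/s,1\}\le\omega(t)\quad(s,t>0). \tag{10}$$

**Definition 2.** An *$\omega$-chain* of $A$ is a strictly decreasing sequence $\{\sigma_k\}$ of positive points of $\Sigma(A)$ that satisfies (7).

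Every tail of an $\omega$-chain is an $\omega$-chain. Both logarithms in (7) tend to infinity, so $\sigma_k\to0$.

**Lemma 3.** *Let $h$ be real-valued, continuous and $\mu$-strongly convex, with $\{h\le0\}\ne\emptyset$. Let $\zeta\in\partial h(x)$, and let $B$ be the set of those $y$ for which the right side of (9) is nonpositive.*

1. *$B$ contains $\{h\le0\}$. It is the closed ball with centre $x-\zeta/\mu$ and radius $\mu^{-1}(\|\zeta\|^2-2\mu h(x))^{1/2}$.*
2. *We have $x-P_Bx=\theta\zeta$, where $\theta=0$ if $h(x)\le0$, and otherwise*
$$\theta\|\zeta\|^2=\frac{2h(x)}{1+\sqrt{1-2\mu h(x)/\|\zeta\|^2}}. \tag{11}$$
*In particular, $h(x)\le\|\zeta\|\,\|x-P_Bx\|$.*
3. *If $R>0$ is at least the radius of $B$, then for all $y$ and all $z\in B$,*
$$\langle y-P_By,P_By-z\rangle\ge\frac{\|y-P_By\|\,\|P_By-z\|^2}{2R}. \tag{12}$$

*Proof.* Part 1, which is due to [5], follows from (9) by completing the square. If $h(x)>0$, then $\zeta\ne0$, and radial projection gives $\theta=\mu^{-1}\big(1-\sqrt{1-2\mu h(x)/\|\zeta\|^2}\big)$. This is (11).

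In part 3 we may assume that $y\notin B$ and that the radius $R_0$ is positive. Let $o$ be the centre and $p=P_By$. Then $y-p=\|y-p\|(p-o)/R_0$. The inequality $\|z-o\|^2\le\|p-o\|^2$ is equivalent to $2\langle p-o,p-z\rangle\ge\|p-z\|^2$, and (12) follows. □

**Lemma 4** (see [15]). *Suppose that $\{\|x_n-z\|\}$ is nonincreasing for each $z$ in a nonempty set $D$, and that all weak cluster points of $\{x_n\}$ lie in $D$. Then $\{x_n\}$ converges weakly to a point of $D$.*

## 3. The Criterion Proposed and Proved

We work under the assumptions of [6]. The functions are taken real-valued so that subgradients exist at every iterate.

**(H)** The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and strongly convex with constants $\alpha$ and $\beta$. Their subdifferentials are bounded on bounded sets, and $S\neq\emptyset$.

**Algorithm 1.** Choose $x_0\in H_1$ and $\varepsilon\in(0,1)$. Given $x_n$, form the balls (4) and (5) with arbitrary subgradients, and put
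$$r_n=(I-P_{C_n})x_n,\qquad s_n=(I-P_{Q_n})Ax_n,\qquad u_n=r_n+A^*s_n.$$
Set $x_{n+1}=P_{C_n}(x_n-\gamma_nu_n)$, where $\gamma_n$ is any number such that
$$\gamma_n\ge\varepsilon,\qquad\gamma_n\|u_n\|^2\le(2-\varepsilon)\big(\|r_n\|^2+\|s_n\|^2\big). \tag{13}$$

Since $\|u_n\|^2\le(1+\|A\|^2)(\|r_n\|^2+\|s_n\|^2)$, condition (13) with a suitable $\varepsilon$ covers both rules of [6]. The first rule is $0<a\le\gamma_n\le b<2/(2+\|A\|^2)$. The second is $\gamma_n=\lambda_n(\|r_n\|^2+\|s_n\|^2)/\|u_n\|^2$, with $\lambda_n$ in a compact subinterval of $(0,2)$.

**Theorem 5.** *Let $A$ be a bounded linear operator and let $\omega$ be a modulus.*

1. *Suppose that $A$ has no $\omega$-chain. If (H) holds and $q$ is $\omega$-smooth, then every sequence generated by Algorithm 1 converges in norm to a point of $S$.*
2. *Suppose that $A$ has an $\omega$-chain. Then there are $c,q$ satisfying (H), with $q$ continuously differentiable and $\omega$-smooth, and a ball of initial points of positive radius, such that every sequence generated by Algorithm 1 from this ball satisfies $\operatorname{dist}(x_n,S)\ge1/2$ for all $n$.*

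The proof uses three lemmas. The first shows that a sequence which does not converge in norm is a summably perturbed subgradient sequence. Its weak convergence argument is that of [6]. Using the curvature of a set to obtain norm convergence goes back to Gubin et al. [16].

**Lemma 6.** *Assume (H), and let $\{x_n\}$ be generated by Algorithm 1. Then $x_n\rightharpoonup z$ for some $z\in S$, and $\|x_n-z\|$ decreases to a limit $\rho\geq0$. If $\rho>0$, then*
$$\min_{x}q(Ax)=q(Az)=0,\qquad q(Ax_n)\to0, \tag{14}$$
*and there are $\tau_n\ge0$ and $e_n\in H_1$ such that*
$$x_{n+1}=x_n-\tau_nA^*\eta_n-e_n,\qquad\sum_n\delta_n<\infty, \tag{15}$$
*where $\delta_n=\tau_n\langle\eta_n,Ax_n-Az\rangle+\|e_n\|+\|x_{n+1}-x_n\|^2$ is a sum of three nonnegative terms.*

*Proof.* Put $v_n=x_n-\gamma_nu_n-x_{n+1}$, and let $z\in S$ be arbitrary. Since $z\in C_n$ and $Az\in Q_n$,
$$\langle r_n,x_n-z\rangle\ge\|r_n\|^2,\qquad\langle s_n,Ax_n-Az\rangle\ge\|s_n\|^2,\qquad\langle v_n,x_{n+1}-z\rangle\ge0.$$
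By (13), $\gamma_n^2\|u_n\|^2\le(2-\varepsilon)\gamma_n\langle u_n,x_n-z\rangle$. Therefore
$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|x_n-\gamma_nu_n-z\|^2-2\langle v_n,x_{n+1}-z\rangle\\&\le\|x_n-z\|^2-\varepsilon\gamma_n\big(\langle r_n,x_n-z\rangle+\langle s_n,Ax_n-Az\rangle\big)-2\langle v_n,x_{n+1}-z\rangle.\end{aligned} \tag{16}$$
So $\{x_n\}$, $\{\xi_n\}$ and $\{\eta_n\}$ are bounded, and the terms subtracted in (16) are summable. In particular, $r_n\to0$, $s_n\to0$ and $\sum\gamma_n^2\|u_n\|^2<\infty$. Lemma 3(2) gives $\limsup c(x_n)\le0$ and $\limsup q(Ax_n)\le0$, so all weak cluster points lie in $S$. By Lemma 4, the sequence converges weakly. From now on $z$ denotes its limit.

Suppose that $\rho>0$. The function $c$ is Lipschitz on bounded sets, so the radii of the $C_n$ are bounded by some $R>0$. By (12),
$$\langle r_n,x_n-z\rangle\ge\frac{\|r_n\|\,\|x_n-r_n-z\|^2}{2R},\qquad\langle v_n,x_{n+1}-z\rangle\ge\frac{\rho^2\|v_n\|}{2R}.$$
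Since $\|x_n-r_n-z\|\to\rho$, we obtain $\sum(\gamma_n\|r_n\|+\|v_n\|)<\infty$.

Write $s_n=\theta_n\eta_n$ as in Lemma 3(2), and put $\tau_n=\gamma_n\theta_n$ and $e_n=\gamma_nr_n+v_n$. Then (15) follows from (16) and $x_{n+1}-x_n=-\gamma_nu_n-v_n$.

For any $w\in H_1$, (15) and the subgradient inequality give
$$\|x_{n+1}-w\|^2-\|x_n-w\|^2\le2\tau_n\big(q(Aw)-q(Ax_n)\big)+\big(1+2\|x_n-w\|\big)\delta_n. \tag{17}$$
Recall that $\tau_n>0$ only if $q(Ax_n)>0$. If $q(Aw)<0$ for some $w$, summing (17) therefore yields $\sum\tau_n<\infty$. Then $\sum\|x_{n+1}-x_n\|<\infty$, which contradicts $\rho>0$. Hence $q\circ A\ge0$, and (14) follows. □

The next lemma extracts a chain from such a sequence. We look at the iterates at which the residual first falls below a given level. Selecting iterates of smallest residual is familiar from the analysis of Landweber's method [17].

**Lemma 7.** *Let $q:H_2\to\mathbb R$ be continuous, $\beta$-strongly convex and $\omega$-smooth. Suppose that $x_n\rightharpoonup z$ and that $\|x_n-z\|$ decreases to $\rho>0$. If (14) and (15) hold with $\tau_n\ge0$ and $\eta_n\in\partial q(Ax_n)$, then $A$ has an $\omega$-chain.*

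*Proof.* Put $y_n=x_n-z$ and $q_n=q(Ax_n)$. The subgradient inequality gives $0\le\tau_nq_n\le\tau_n\langle\eta_n,Ay_n\rangle\le\delta_n$. Inequality (17) holds here too, since its derivation used only (15).

By (14) and the chain rule, there is $\eta_*\in\partial q(Az)$ with $A^*\eta_*=0$. Hence (9) gives
$$q(Az+Ax)\ge\tfrac\beta2\|Ax\|^2\quad\text{for all }x. \tag{18}$$
For $\eta\in\partial q(Az+Ax)$ we have $q(Az+Ax)\le\langle\eta,Ax\rangle=\langle\eta-\eta_*,Ax\rangle$. So there is $K>0$ such that
$$q(Az+Ax)\le K\Phi(t)\quad\text{whenever }\|Ax\|\le t\le1. \tag{19}$$

The increments of $E\{0\}y_n$ are $-E\{0\}e_n$, and these are absolutely summable. Since $y_n\rightharpoonup0$, it follows that
$$E\{0\}y_n\to0. \tag{20}$$
By (18), $q_n=0$ implies $y_n=E\{0\}y_n$. As $\|y_n\|\ge\rho$, this happens only finitely often. After deleting initial terms, we may assume that $q_n>0$ for all $n$.

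For $t>0$, define
$$\kappa=\frac{\beta\rho^2}{128},\qquad n(t)=\min\{n:q_n\le\kappa t^2\},\qquad y(t)=y_{n(t)},\qquad\psi(t)=\Phi^{-1}(t^2).$$
The function $n(t)$ is nonincreasing. As $t\to0$, we have $n(t)\to\infty$ and $\psi(t)\to0$.

*Step 1. There is $t_0>0$ such that, for $0<t\le t_0$,*
$$\|E[t,\infty)y(t)\|\le\rho/8,\qquad\|E[0,\psi(t)]y(t)\|\le\rho/8. \tag{21}$$

By (18), $\|Ay(t)\|\le t\sqrt{2\kappa/\beta}=t\rho/8$. This proves the first inequality.

For the second, put $\lambda=\min\{1,\kappa/K\}$, and take $t$ so small that $\psi(t)\le1$. Let $x$ belong to the range of $E[0,\psi(t)]$, with $\|x\|\le1$. For $n<n(t)$, (19) and (10) give
$$q(Az+\lambda Ax)\le K\lambda\Phi(\psi(t))\le\kappa t^2<q_n.$$
By the subgradient inequality, $\lambda\langle A^*\eta_n,x\rangle\le\langle\eta_n,Ay_n\rangle$. Taking the supremum over $x$ and using (15), we get
$$\|E[0,\psi(t)](y_{n+1}-y_n)\|\le\delta_n/\lambda\qquad(n<n(t)).$$
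Consequently, for each fixed $m$,
$$\limsup_{t\to0}\|E[0,\psi(t)]y(t)\|\le\|E\{0\}y_m\|+\lambda^{-1}\sum_{n\ge m}\delta_n.$$
By (15) and (20), the right side tends to zero as $m\to\infty$. This proves (21).

*Step 2. There is $M>0$ such that, for $0<t'<t$,*
$$\|y(t)-y(t')\|^2\le M\Big(1+\log_2\frac t{t'}\Big)\sum_{n(t)\le n<n(t')}\delta_n. \tag{22}$$

Put $M=7+2\sup_{m,n}\|x_m-x_n\|$. Suppose first that $t'\ge t/2$, and let $m=n(t)$. For $m\le n<n(t')$ we have $q_m\le4\kappa t'^2<4q_n$, so $2\tau_n(q_m-q_n)\le6\delta_n$. Summing (17) with $w=x_m$ gives
$$\|y(t)-y(t')\|^2\le M\sum_{n(t)\le n<n(t')}\delta_n.$$
In general, divide $[t',t]$ into at most $1+\log_2(t/t')$ intervals whose endpoints have ratio at most $2$. The triangle and Cauchy–Schwarz inequalities then give (22).

*Step 3. Construction of the chain.* For $0<t\le t_0$, define the spectral median
$$\mu(t)=\min\big\{s\ge0:\|E[0,s]y(t)\|^2\ge\tfrac12\|y(t)\|^2\big\}.$$
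The minimum exists by right continuity. It belongs to $\Sigma(A)$, and
$$\|E[0,\mu(t)]y(t)\|\ge\rho/\sqrt2,\qquad\|E[\mu(t),\infty)y(t)\|\ge\rho/\sqrt2. \tag{23}$$
Comparison with (21) shows that $\psi(t)<\mu(t)<t$.

Set $\sigma_0=t_0$ and $\sigma_{k+1}=\mu(\sigma_k)$. Then $\sigma_{k+1}\in\Sigma(A)$, $0<\sigma_{k+1}<\sigma_k$ and $\Phi(\sigma_{k+1})>\sigma_k^2$. For $k\ge1$, put
$$t_k=\min\big\{\sigma_{k-1},\sqrt{\Phi(\sigma_{k+1})}\big\}\in(\sigma_k,\sigma_{k-1}].$$
We claim that
$$\|y(t_k)-y(\sigma_k)\|\ge\rho/\sqrt2-\rho/8\ge\rho/2.$$

- If $t_k=\sigma_{k-1}$, apply $E[\sigma_k,\infty)$. The image of $y(t_k)$ has norm at least $\rho/\sqrt2$ by (23). The image of $y(\sigma_k)$ has norm at most $\rho/8$ by (21).
- Otherwise $\psi(t_k)=\sigma_{k+1}$, and we apply $E[0,\sigma_{k+1}]$. The image of $y(\sigma_k)$ has norm at least $\rho/\sqrt2$ by (23). The image of $y(t_k)$ has norm at most $\rho/8$ by (21).

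This proves the claim. Now (22) yields
$$\frac{\rho^2}{4M\big(1+\log_2(t_k/\sigma_k)\big)}\le\sum_{n(\sigma_{k-1})\le n<n(\sigma_k)}\delta_n.$$
The ranges of summation are disjoint for different $k$, so the left sides are summable. Thus $t_k/\sigma_k\to\infty$ and $\sum_k1/\log(t_k/\sigma_k)<\infty$. Since
$$\log\frac{t_k}{\sigma_k}=\min\Big\{\log\frac{\sigma_{k-1}}{\sigma_k},\ \frac12\log\frac{\Phi(\sigma_{k+1})}{\sigma_k^2}\Big\},$$
the sequence $\{\sigma_k\}_{k\ge1}$ is an $\omega$-chain. □

For the converse, we steer the iterates through successive orthogonal directions by small rotations. This idea comes from Baillon [12] and Hundal [13]. Here the rotations must also fit a prescribed operator and a prescribed modulus, and they must work for all stepsizes at once.

**Lemma 8.** *Suppose that $A$ has an $\omega$-chain. Then there are a continuously differentiable, $2$-strongly convex, $\omega$-smooth function $q\ge0$ with $q(0)=0$, and a set $U\subseteq H_1$ containing a ball of positive radius, with the following properties. Here $f=q\circ A$.*

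1. *Every $x\in U$ satisfies $\|x\|\le3/2$ and $\operatorname{dist}(x,\ker A)\ge1/2$.*
2. *If $x\in U$, $\tau\ge0$ and $\tau\|\nabla f(x)\|^2\le3f(x)$, then $x-\tau\nabla f(x)\in U$.*

*Proof. Step 1. The path.* Let $\{\sigma_k\}_{k\ge0}$ be an $\omega$-chain. For $k\ge1$, let $N_k$ be the largest integer such that
$$32^{N_k}\le\min\{\sigma_{k-1}/\sigma_k,\ \Phi(\sigma_{k+1})/\sigma_k^2\}. \tag{24}$$
By (7), after passing to a tail we may assume that $N_k\ge1$ and $\sum_k1/N_k\le1/576$. In particular, $\sum_k2^{-N_k}\le1$.

Since $\sigma_k\in\Sigma(A)$, there is a unit vector $a_k$ in the range of $E[\sigma_k/2,2\sigma_k]$. These intervals are disjoint. So the $a_k$ are orthonormal, and they are orthogonal to $\ker A$. List the unit vectors
$$\cos\frac{\pi i}{2N_k}\,a_k+\sin\frac{\pi i}{2N_k}\,a_{k+1},\qquad k\ge1,\quad0\le i<N_k,$$
in lexicographic order as $p_0,p_1,\dots$. Let $J_k$ be the set of indices belonging to the $k$th arc. If $j$ corresponds to $(k,i)$, put
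$$\ell_j=\|p_j-p_{j+1}\|,\qquad d_j=\frac{p_j-p_{j+1}}{\ell_j^2},\qquad b_j=4^{N_k-i}\sigma_k^2.$$
Then $\ell_j=2\sin(\pi/(4N_k))\in[1/N_k,2/N_k]$. Hence
$$\|d_j\|\le N_k\quad(j\in J_k),\qquad\sum_j\ell_j^2\le\frac1{144}. \tag{25}$$

We also have
$$\langle d_j,p_m\rangle\le0\quad(m>j),\qquad\langle d_j,p_m\rangle\le j-m+1\quad(m\le j,\ \ m,j\in J_k). \tag{26}$$
If $p_m$ lies on the same arc as $p_j$, the first inequality holds because the cosine decreases on $[0,\pi/2]$. If $p_m$ lies on a later arc, then its $a_k$-coordinate is zero and its $a_{k+1}$-coordinate is nonnegative, while the $a_{k+1}$-coordinate of $d_j$ is negative. The second inequality follows from $\langle d_j,p_j\rangle=1/2$ and $\|p_m-p_j\|\le(j-m)\ell_j$.

Finally, $\frac43N_k^2\le4^{N_k}$ and (24) give
$$W_k:=N_k^2\sum_{j\in J_k}b_j\le16^{N_k}\sigma_k^2\le2^{-N_k}\min\{\sigma_{k-1}^2,\Phi(\sigma_{k+1})\}. \tag{27}$$
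In particular, $b_j\to0$.

*Step 2. The function.* For $j\in J_k$, the vector $d_j$ lies in the range of $E[\sigma_{k+1}/2,\infty)$, on which $A^*A$ is invertible. The vector $w_j=A(A^*A)^{-1}d_j$ satisfies
$$A^*w_j=d_j,\qquad\|w_j\|\le2N_k/\sigma_{k+1}.$$
Define
$$h_k(t)=2\int_0^t\min\{s_+,2N_k\}\,ds,\qquad q(y)=\|y\|^2+\sum_{k\ge1}G_k(y),\qquad G_k(y)=\sum_{j\in J_k}b_jh_k(\langle w_j,y\rangle). \tag{28}$$
Each $h_k$ is nonnegative, convex and continuously differentiable. It equals $t_+^2$ for $t\le2N_k$, and it satisfies $0\le h_k'\le4N_k$ and $|h_k'(t)-h_k'(t')|\le2|t-t'|$.

By (27), $\|\nabla G_k\|\le8W_k/\sigma_{k+1}\le8\cdot2^{-N_k}\omega(\sigma_1)$. Also $G_k(0)=0$. So the series in (28) converges, and the series of gradients converges uniformly. Hence $q$ is continuously differentiable and $2$-strongly convex, with minimum $q(0)=0$.

If $\|y-y'\|\le t$, then (27) and (10) give
$$\|\nabla G_k(y)-\nabla G_k(y')\|\le\frac{8W_k}{\sigma_{k+1}}\min\Big\{\frac t{\sigma_{k+1}},1\Big\}\le8\cdot2^{-N_k}\omega(t).$$
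The term $\|y\|^2$ is $\omega$-smooth by (10). Therefore $q$ is $\omega$-smooth.

For $\|x\|\le2$, (25) shows that
$$f(x)=\|Ax\|^2+\sum_jb_j\langle d_j,x\rangle_+^2,\qquad\nabla f(x)=2A^*Ax+2\sum_jb_j\langle d_j,x\rangle_+d_j. \tag{29}$$
Thus $\langle\nabla f(x),x\rangle=2f(x)$. By the Cauchy–Schwarz inequality, $\langle\nabla f(x),p\rangle\le2\sqrt{f(x)f(p)}$ for $\|x\|,\|p\|\le2$. Hence
$$\langle\nabla f(x),x-p\rangle\ge\tfrac32f(x)\quad\text{if }\|x\|,\|p\|\le2\text{ and }16f(p)\le f(x). \tag{30}$$

Next, let $j\in J_k$. We estimate the terms of $f(p_j)$ in (29).

- We have $\|Ap_j\|^2\le4\sigma_k^2\le b_j$.
- The terms with index less than $j$ vanish, by (26).
- The remaining terms of $J_k$ contribute at most $b_j\sum_{l\ge0}4^{-l}(l+1)^2\le3b_j$, by (26).
- The later arcs contribute at most $\sum_{k'>k}W_{k'}\le\sigma_k^2\le b_j$, by (25) and (27).

Therefore
$$f(p_j)\le5b_j. \tag{31}$$

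*Step 3. The invariant set.* Put
$$U_j=\Big\{x:\|x-p_j\|^2\le\frac18+18\sum_{i<j}\ell_i^2\Big\},\qquad U=\bigcup_{j\ge0}U_j.$$
By (25), each $U_j$ is a ball of positive radius at most $1/2$. Its centre is a unit vector orthogonal to $\ker A$. This proves property 1.

Let $x\in U_j$. If $f(x)\le81b_j$, then $\langle d_j,x\rangle\le9$ by (29). Consequently
$$\|x-p_{j+1}\|^2-\|x-p_j\|^2=2\ell_j^2\langle d_j,x\rangle\le18\ell_j^2,$$
so $x\in U_{j+1}$. Now $f(x)\ge\|Ax\|^2>0$ and $b_j\to0$. After increasing $j$ finitely many times, we may therefore assume that $x\in U_j$ and $f(x)>81b_j$. By (31), $f(x)\ge16f(p_j)$. For $\tau$ as in property 2, (30) gives
$$\|x-\tau\nabla f(x)-p_j\|^2\le\|x-p_j\|^2-3\tau f(x)+\tau^2\|\nabla f(x)\|^2\le\|x-p_j\|^2.$$
Hence $x-\tau\nabla f(x)\in U_j$. □

*Proof of Theorem 5.* Part 1 follows from Lemmas 6 and 7, since $\rho>0$ would produce an $\omega$-chain.

For part 2, take $q$, $f$ and $U$ from Lemma 8, and put $c(x)=\frac12\|x\|^2-2$ and $\alpha=\beta=1$. Then (H) holds. Every $C_n$ equals the ball $C=\{x:\|x\|\le2\}$, and $S=C\cap\ker A$.

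Suppose that $x_n\in U$. Then $r_n=0$, $f(x_n)>0$ and $u_n=\theta_n\nabla f(x_n)$, where $s_n=\theta_n\eta_n$ with $\theta_n>0$. Since $q$ is $2$-strongly convex and $q(0)=0$, (9) gives $f(x_n)\le\|\eta_n\|^2/4$. By (11),
$$\theta_n\|\eta_n\|^2\le\frac{2f(x_n)}{1+1/\sqrt2}\le\frac32f(x_n).$$
Put $\tau_n=\gamma_n\theta_n$. From (13) we obtain
$$\tau_n\|\nabla f(x_n)\|^2\le2\theta_n\|\eta_n\|^2\le3f(x_n).$$
By Lemma 8, $x_n-\gamma_nu_n\in U\subseteq C$, so this point is $x_{n+1}$. By induction, every sequence starting in $U$ stays in $U$. Thus $\operatorname{dist}(x_n,S)\ge1/2$ for all $n$. □

*Remark 9.* Lemma 7 uses smoothness only through the growth bound (19) at the single point $Az$. Also, by Lemma 6, convergence is in norm for every $A$ as soon as $q(Aw)<0$ for some $w\in H_1$.

*Remark 10.* The failure in Theorem 5(2) is not caused by underestimating $\beta$. Let $B$ be the ball of radius $2\|A\|$ about $0$, and replace $\|y\|^2$ in (28) by $\|y\|^2-\frac12\operatorname{dist}^2(y,B)$. The iterates are unchanged, $q$ remains $\omega$-smooth, and its best strong convexity constant becomes $1$.

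If the range of $A$ is not dense, we may also add $\langle\bar y,y\rangle$ to $q$, where $\bar y\neq0$ is orthogonal to that range. This preserves $f$ and only increases $\|\eta_n\|$. So the proof still applies, and $Q$ now has interior points.

## 4. Explicit Forms of the Criterion

Call the pair $(A,\omega)$ *norm convergent* if Algorithm 1 converges in norm whenever (H) holds and $q$ is $\omega$-smooth. By Theorem 5, this means that $A$ has no $\omega$-chain. For example, if $A$ has closed range, then $0$ is not an accumulation point of $\Sigma(A)$, so $(A,\omega)$ is norm convergent for every $\omega$.

**Corollary 11.** *Let $\omega$ be a modulus.*

1. *If (8) holds, then $(A,\omega)$ is norm convergent for every $A$.*
2. *Suppose that (8) fails, and that for some $\lambda\in(0,1)$ the set $\Sigma(A)$ meets $[\lambda t,t]$ for all small $t>0$. Then $(A,\omega)$ is not norm convergent.*

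*Proof.* Put $L(t)=\log(e+\omega(t)/t)$. For a decreasing sequence $\{\sigma_k\}$, put $g_k=\log(\sigma_k/\sigma_{k+1})$.

(1) Suppose that $\{\sigma_k\}$ is an $\omega$-chain. For $t\in[\sigma_{k+1},\sigma_k]$,
$$\frac{\omega(t)}t\ge\frac{\Phi(\sigma_{k+1})}{\sigma_k\sigma_{k+1}}>\frac{\sigma_k}{\sigma_{k+1}},$$
so $L(t)\ge g_k$. The integral of $1/(tL(t)^2)$ over this interval is therefore at most $1/g_k$. By (7), the integral in (8) is finite.

(2) The function $L$ is nonincreasing and the integral is finite, so $L(t)\to\infty$ as $t\to0$. Start with a sufficiently small positive $\sigma_0\in\Sigma(A)$. Given $\sigma_k$, put $L_k=L(\sigma_k)$ and choose
$$\sigma_{k+1}\in\Sigma(A)\cap\big[\lambda\sigma_ke^{-L_k/4},\ \sigma_ke^{-L_k/4}\big].$$
Since $L_k\ge L_0$ and $L_0$ is large, we have $L_k/4\le g_k\le L_k/3$ and
$$\log\frac{\Phi(\sigma_{k+1})}{\sigma_k^2}=\log\frac{\omega(\sigma_{k+1})}{\sigma_{k+1}}-2g_k\ge L_k-1-\frac23L_k\ge\frac{L_k}4.$$
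On $[\sigma_{k+1},\sigma_k]$ we have $\omega(t)/t\le e^{g_k}\omega(\sigma_k)/\sigma_k$, and hence $L(t)\le2L_k$. The integral over this interval is thus at least $g_k/(4L_k^2)\ge1/(16L_k)$. It follows that $\sum1/L_k<\infty$, so $\{\sigma_k\}$ is an $\omega$-chain. □

Part 2 applies to the Volterra operator on $L^2(0,1)$, whose singular values are $2/((2i-1)\pi)$. For that operator, (8) is therefore necessary and sufficient.

As an example, let $0<p<1$, and put $\omega(t)=t\exp\big((\log(1/t))^p\big)$ for $t\le1/e$ and $\omega(t)=1$ for $t>1/e$. Then (8) holds exactly when $p\le1/2$. The Lipschitz modulus satisfies (8), and $t^\nu$ with $0\le\nu<1$ does not. For the latter moduli, the outcome depends on the gaps in the spectrum.

**Corollary 12.** *Let $0\le\nu<1$, $\omega(t)=t^\nu$ and $p=2/(1+\nu)$.*

1. *If there are $K>0$ and positive numbers $t_i\to0$ such that $\Sigma(A)$ misses every interval $(Kt_i^p,t_i)$, then $(A,\omega)$ is norm convergent.*
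2. *If, for some $p'\in(1,p)$, the set $\Sigma(A)$ meets $[t^{p'},t]$ for all small $t>0$, then $(A,\omega)$ is not norm convergent.*

*Proof.* (1) An $\omega$-chain would satisfy $\sigma_{k+1}^{1+\nu}/\sigma_k^2\to\infty$, that is, $\sigma_{k+1}/\sigma_k^p\to\infty$. For large $i$, choose $k$ with $\sigma_{k+1}<t_i\le\sigma_k$. Then $\sigma_{k+1}\le Kt_i^p\le K\sigma_k^p$. Since $k\to\infty$ as $i\to\infty$, this is a contradiction.

(2) Take $\lambda>1$ with $\lambda p'<p$. Starting from a small positive $\sigma_0\in\Sigma(A)$, choose $\sigma_{k+1}\in\Sigma(A)\cap[\sigma_k^{\lambda p'},\sigma_k^\lambda]$. The two logarithms in (7) are at least
$$(\lambda-1)\log(1/\sigma_k)\qquad\text{and}\qquad\big(2-(1+\nu)\lambda p'\big)\log(1/\sigma_k),$$
respectively. Since $\log(1/\sigma_k)\ge\lambda^k\log(1/\sigma_0)$, the series converges. □

For instance, let $A$ be the diagonal operator on $\ell^2$ with entries $\exp(-\lambda^i)$, where $\lambda>1$. For $0\le\nu<1$, the pair $(A,t^\nu)$ is norm convergent exactly when $\lambda\ge2/(1+\nu)$. Taking $\nu=0$, we see that for this compact operator, weak convergence in [6, Theorems 9 and 10] can be replaced by norm convergence under (H) alone if and only if $\lambda\ge2$.

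## 5. Application in Convex Minimization

Let $g:H_2\to\mathbb R$ be continuous and strongly convex, with $\partial g$ bounded on bounded sets. Consider the problem
$$\min_{x\in H_1}F(x),\qquad F(x)=g(Ax), \tag{32}$$
and assume that the minimum $F_*$ is attained. The subgradient method with Polyak's stepsizes [18] is as follows.

**Algorithm 2.** Choose $x_0\in H_1$ and $\varepsilon\in(0,1)$. If $F(x_n)=F_*$, set $x_{n+1}=x_n$ and $\tau_n=0$. Otherwise, take $\eta_n\in\partial g(Ax_n)$ and $\lambda_n\in[\varepsilon,2-\varepsilon]$, and set
$$x_{n+1}=x_n-\tau_nA^*\eta_n,\qquad\tau_n=\lambda_n\frac{F(x_n)-F_*}{\|A^*\eta_n\|^2}. \tag{33}$$

**Theorem 13.** *Fix $A$ and a modulus $\omega$. Algorithm 2 converges in norm to a solution of (32), for all $\omega$-smooth $g$ as above and all choices of $x_0$, $\eta_n$ and $\lambda_n$, if and only if $A$ has no $\omega$-chain.*

*Proof.* Suppose that $A$ has no $\omega$-chain. We may assume that $F(x_n)>F_*$ for all $n$. Put $q=g-F_*$. For every minimizer $z$, the subgradient inequality and (33) give
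$$\|x_{n+1}-x_n\|^2\le(2-\varepsilon)\tau_n\langle\eta_n,Ax_n-Az\rangle,$$
and hence
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon\tau_n\langle\eta_n,Ax_n-Az\rangle.$$
So $\{x_n\}$ and $\{\eta_n\}$ are bounded, and
$$\varepsilon\sum_n\frac{q(Ax_n)^2}{\|A^*\eta_n\|^2}\le\sum_n\tau_n\langle\eta_n,Ax_n-Az\rangle<\infty.$$
Thus $q(Ax_n)\to0$. By Lemma 4, $\{x_n\}$ converges weakly to a minimizer $z$. Conditions (14) and (15) hold with $e_n=0$, so Lemma 7 forces $\|x_n-z\|\to0$.

Conversely, suppose that $A$ has an $\omega$-chain. Take for $g$ the function of Lemma 8, and let $x_0\in U$. Then $F_*=0$, the set of minimizers is $\ker A$, and $\tau_n\|\nabla F(x_n)\|^2\le2F(x_n)$. All iterates therefore remain in $U$, at distance at least $1/2$ from the minimizers. □
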